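# A Sharp Width Threshold for Implicit Data Synthesis in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Implicit data synthesis interprets a perturbation of the weights of a network as a transformation of its data, and measures the strength of that transformation by a KL divergence. We ask when this divergence can be finite. For Gaussian ReLU networks of any fixed depth, with input dimension $d$, width $n$ and sufficiently many outputs, the answer changes sharply at $n=2d$. Above this width, every small perturbation is reproduced exactly by a change of the input density with finite divergence. Below it, this is impossible for every small or generic perturbation that does more than alter the first layer and permute or rescale neurons. The reason is a strong form of identifiability: the null sets of the output distribution determine all layers after the first. For $n\le d$, a typical network is thus determined by its output distribution up to a linear change of input, among all networks of its architecture with a full-rank first layer, even when the input density is unknown. With two hidden layers, ten outputs suffice.**

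***Index Terms*—Implicit data synthesis, weight perturbation, identifiability, random ReLU networks.**

## I. Introduction

Outlier exposure trains a classifier on auxiliary outliers, and it works better when those outliers are varied. Wang *et al.* [1], [2] obtain variety through *implicit data synthesis* (IDS). They perturb the weights, keep the inputs fixed, and regard the result as the original network applied to transformed inputs. The idea has since been used in contrastive learning [3]. Related correspondences appear in work on dropout [4], [5] and on flat minima [6].

For the first layer the correspondence is exact, because replacing $W_1$ by $W_1(I+\lambda A)$ replaces $x$ by $(I+\lambda A)x$. For later layers, [1, Thm. 4] moves the perturbation backwards through each ReLU, using an approximation intended for activations that are not sparse. The data distribution $D$ is then compared with its transform $D'$ through $\mathtt{KL}(D,D')$, and [1, Prop. 1] uses this quantity to compare depths.

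This suggests a basic question. *Which perturbations can be reproduced by a distribution $D'$ at finite divergence from $D$?* A classifier has few outputs and $D'$ ranges over an infinite-dimensional family, so one might expect that all of them can. We show that this depends on the ratio of the width to the input dimension. Our contributions are as follows.

- *Threshold:* For Gaussian networks, the answer switches at $n=2d$ from essentially no perturbation of the later layers to every small perturbation (Theorem 1).
- *Identifiability:* For $n\le d$, a perturbation that keeps the first layer of full rank is a change of density, or a homeomorphism of the input, only if it is a linear change of input (Theorem 2).
- *Criterion:* Rigidity follows from three deterministic conditions on generic weights (Theorem 3).

*Difference from earlier work:* The identifiability results in [7]–[11] assume that two ReLU networks compute the same function. Grillo and Montúfar [10] construct an open set of identifiable parameters for every architecture with widths at least two, and [11] bounds the identifiable fraction for three-layer architectures. We treat bias-free networks of constant width, but we never observe an input, and our conclusion holds with probability tending to one at every fixed depth.

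Recovery from outputs alone is impossible for unrestricted nonlinear maps [12]. The closest positive result we know is that of Kivva *et al.* [13]. It covers general piecewise affine maps, under a mixture model for the input, an injectivity condition, and at least as many outputs as inputs. Those authors regard identifiability with fewer outputs as unlikely without further assumptions. We assume a known architecture and typical weights. In exchange, the input density is an arbitrary positive one and the number of outputs stays bounded as $d\to\infty$.

## II. Preliminary

### A. Networks and Implicit Distributions

Let $\sigma$ be the ReLU. A network with weights $w=(W_1,\dots,W_K)$, $K\ge3$, is the map
$$f(x)=W_K\,\sigma(W_{K-1}\cdots\sigma(W_1x))$$
from $\mathbb R^d$ to $\mathbb R^c$, with hidden layers $1,\dots,K-1$ of width $n$. Its *tail* is $\theta=(W_2,\dots,W_K)$, which acts on $z=\sigma(W_1x)\in\mathbb R^n_+$. A second network of the same architecture is written $f'$, $w'$, $\theta'$.

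Weights are *generic* if their entries are algebraically independent over $\mathbb Q$, which excludes only a null set. A *region* is a nonempty interior of the set of inputs having a prescribed set of positive preactivations. There are finitely many regions, they cover $\mathbb R^d$ up to a closed null set, and $f$ is linear on each.

Throughout, $D$ has a density $\rho$ with $C^{-1}e^{-C|x|^2}\le\rho(x)\le Ce^{-|x|^2/C}$ for some $C$, which may depend on $d$. Bounded data with added Gaussian noise are an example.

*Definition 1 (Implicit Distribution):* A distribution $D'$ is *implicit* for $w'$ if $f_\#D'=f'_\#D$. We set
$$\mathtt{KL}^*(w,w')=\inf\{\mathtt{KL}(D\,\|\,D'):D'\text{ is implicit for }w'\},\qquad\inf\emptyset=\infty.$$

If $f'=f\circ t$ for a measurable map $t$, as in IDS, then $t_\#D$ is implicit.

*Definition 2 (Equivalent Tails):* Two tails are *equivalent* if
$$W_k'=\Lambda_kW_k\Lambda_{k-1}^{-1},\qquad k=2,\dots,K,$$
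where $\Lambda_K=I$ and every other $\Lambda_k$ is a permutation matrix times a positive diagonal matrix. They are *weakly equivalent* if the diagonal matrices are only required to be invertible.

### B. Classical Tools

*Wendel's formula [14]:* $N$ independent standard Gaussian vectors in $\mathbb R^m$ lie in a common half-space through the origin with probability $2^{1-N}\sum_{i<m}\binom{N-1}{i}$.

*Poincaré–Miranda theorem [15]:* A continuous map $[-1,1]^q\to\mathbb R^q$ has a zero if, for each $j$, its $j$-th coordinate is negative on the face $t_j=-1$ and positive on the face $t_j=1$.

*Gordon's inequality [16]:* Let $G$ be a standard Gaussian matrix, let $\gamma$ denote a standard Gaussian vector, and put $\omega(\Sigma)=\mathbb E\sup_{x\in\Sigma}\langle\gamma,x\rangle$. For sets $\Sigma,\Sigma'$ of unit vectors,
$$\mathbb E\inf_{x\in\Sigma}\sup_{y\in\Sigma'}\langle y,Gx\rangle\ge\omega(\Sigma')-\omega(\Sigma).$$
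Take for $\Sigma'$ the unit vectors in the polar of a closed convex cone $Q$. Gaussian concentration then gives, with probability at least $1-e^{-u^2/2}$,
$$\inf_{x\in\Sigma}\operatorname{dist}(Gx,Q)\ge\sqrt{\mathbb E\operatorname{dist}(\gamma,Q)^2}-\omega(\Sigma)-u-2.\tag{1}$$

## III. The Width Threshold

Let the entries of $w$ be independent $N(0,1/n)$ variables. The depth $K$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$. The perturbed weights $w'$ may depend on $w$, as may the meaning of "sufficiently close". Proofs are deferred to Section V.

*Theorem 1:* There is a constant $c_0(K)$, with $c_0(3)=10$, such that for every fixed $\eta>0$ the following hold w.h.p.

**(a)** Suppose $n\le(2-\eta)d$ and $c\ge c_0(K)$. Let $w'$ be generic or sufficiently close to $w$, with a tail not equivalent to that of $w$. Then $\mathtt{KL}^*(w,w')=\infty$, and no homeomorphism $T$ of $\mathbb R^d$ satisfies $f'=f\circ T$. If $w'$ is sufficiently close to $w$, then moreover no implicit distribution has a density.

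**(b)** Suppose $n\ge(2+\eta)d$, $d\ge n^{2/3}$, and $c$ is fixed. Then every $w'$ sufficiently close to $w$ has an implicit distribution $D'$ with a density and with $\mathtt{KL}(D\|D')<\infty$.

*Remark 1:* Part (a) is not caused by a lack of implicit data. For fixed $c$, the map $f$ is w.h.p. onto in both regimes (Section V-E), so every value $f'(x)$ has a preimage under $f$.

When $n\le d$, we can classify perturbations of any size, generic or not.

*Theorem 2:* Let $n\le d$ and $c\ge c_0(K)$. W.h.p., the following are equivalent for every $w'$ with $\operatorname{rank}W_1'=n$.

1. $\mathtt{KL}^*(w,w')<\infty$.
2. $f_\#D_1=f'_\#D_2$ for some distributions $D_1,D_2$ with positive densities.
3. $f'=f\circ T$ for a homeomorphism $T$ of $\mathbb R^d$.
4. $f'=f\circ M$ for an invertible linear map $M$.
5. The tails of $w$ and $w'$ are equivalent.

*Remark 2:* Theorem 2 includes square weight matrices, as in [1, Thm. 4]. In this regime, perturbing all the layers gives no exact transformation of finite divergence beyond those already given by the first layer.

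## IV. A Deterministic Criterion

*Informal Justification:* If only $s<c$ first-layer neurons are active, the output lies in an $s$-dimensional subspace. The output distribution therefore charges a finite family of subspaces, and reweighting the inputs cannot move them. We show that this unlabelled family determines the tail. By Wendel's formula, such inputs exist when $n<2d$, as in the face counts of Donoho and Tanner [17]. When $n>2d$, we show that no layer is ever this sparse.

Fix $r\ge3$ with $n,d,c>3r$. Let $X_r$ be the set of nonzero vectors in $\mathbb R_+^n$ with at most $r$ nonzero entries. Call the neurons of layers $2,\dots,K-1$ *deep*. The conditions are:

- **(C1)** For each $S\subset[n]$ with $1\le|S|\le3r$, some vector $W_1x$ is zero on $S$ and negative off $S$.
- **(C2)** Each $z\in X_r$ gives more than $3r$ positive preactivations in every deep layer.
- **(C3)** Each deep neuron $j$ has a connected set $Z_j\subset X_r$ on which its preactivation vanishes. Any two of these sets meet, and every coordinate vanishes somewhere on each $Z_j$.

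Condition (C3) is modelled on the intersection conditions for bent hyperplanes in [7], [9].

*Theorem 3:* If $w$ is generic and satisfies (C1)–(C3), then the conclusions of Theorem 1(a) hold. If also $n\le d$, then the conclusion of Theorem 2 holds.

## V. Theoretical Analysis

Sections V-A to V-C prove Theorem 3. Section V-D verifies its conditions for Gaussian weights, and Section V-E proves Theorem 1(b).

### A. Generic Subspaces

Let $P_S$ be the coordinate projection onto $\mathbb R^S$, and put $S_K=[c]$.

*Definition 3 (Pattern):* A *pattern* of rank $s\in[1,3r]$ starting at layer $k$ is a list $\pi=(S_k,\dots,S_{K-1})$ of subsets of $[n]$ with $|S_k|=s$ and $|S_m|>s$ for $m>k$. It is *wide* if $|S_m|>3r$ for $m>k$.

The *forward pass* of $y_k\in\mathbb R^{S_k}$ is $y_m=P_{S_m}W_my_{m-1}$. Let $Y_m$ be the space of all such $y_m$. Write $J_\pi y_k=y_K$ and $U_\pi=Y_K$. For a hidden neuron $j$ in layer $m$, define
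$$h_j(y_k)=(W_my_{m-1})_j\quad(m>k),\qquad u_j=W_KP_{S_{K-1}}\cdots P_{S_{m+1}}W_{m+1}e_j\quad(m\ge k).$$
The columns of $J_\pi$ are the $u_i$ with $i\in S_k$. Switching on a later neuron $j$ adds $u_jh_j$ to $J_\pi$.

In this subsection the tail is generic. A lower bound on a rank then holds as soon as it holds for one choice of weights. The same is true for $W_m$ alone, applied to vectors defined over the field generated by the earlier matrices. In particular, $\dim Y_m=s$, and $Y_m$ projects bijectively onto any $s$ coordinates in $S_m$.

*Lemma 1:* Let $\pi$ be wide, of rank $s\le r$.

(a) Any $s$ or fewer of the forms $h_j$ and the coordinate forms on $\mathbb R^{S_k}$ are linearly independent.

(b) Any $r+2$ or fewer of the vectors $u_j$ are linearly independent.

*Proof:* For (a), join the chosen neurons to distinct unchosen elements of $S_k$. For (b), join them to distinct outputs. Since $\pi$ is wide, this can be done by disjoint paths whose interior neurons are active and unchosen. Put weight one on the paths and zero elsewhere. The forms, or the vectors, become distinct coordinates. □

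*Lemma 2:* Let $\pi,\tilde\pi$ start at layers $k,\tilde k$. If $U_\pi\subset U_{\tilde\pi}$, then $k\le\tilde k$, $S_{\tilde k}\subset\tilde S_{\tilde k}$, and $S_m=\tilde S_m$ for $m>\tilde k$. In particular, $U_\pi$ determines $\pi$.

*Proof:* We descend from $m=K$, assuming $Y_m\subset\tilde Y_m$. Comparing supports gives $S_m\subset\tilde S_m$, and we are done if $m=\tilde k$. Otherwise $|\tilde S_m|>\tilde s$. Fix $a\in S_m$. Then $e_a\notin\tilde Y_m$, so $m>k$.

Suppose a basis vector $y$ of $Y_{m-1}$ lies outside $\tilde Y_{m-1}$. Choose $W_m$ to send $y$ to $e_a$, and a basis of $\tilde Y_{m-1}$ to other coordinate vectors indexed by $\tilde S_m$. Then $P_{S_m}W_my$ and $\tilde Y_m$ span $\tilde s+1$ dimensions. This persists for the generic $W_m$, a contradiction. Hence $Y_{m-1}\subset\tilde Y_{m-1}$.

Suppose next that $b\in\tilde S_m\setminus S_m$. Complete a basis vector $y$ of $Y_{m-1}$ to a basis of $\tilde Y_{m-1}$. Sending $y$ to $e_a+e_b$, and the rest to other coordinate vectors indexed by $\tilde S_m$, gives the same contradiction. Hence $S_m=\tilde S_m$. □

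*Lemma 3:* Let $\pi,\tilde\pi$ be wide, of rank at most $r$. If $J_\pi y=J_{\tilde\pi}\tilde y\ne0$, then the patterns start at the same layer and the two forward passes agree at every layer.

*Proof:* Suppose $y_m=\tilde y_m$. This vector has at most $r$ nonzero entries if $m=k$. If $m>k$, it has fewer than $r$ zeros in $S_m$, and so more than $2r$ nonzero entries. Thus either both patterns start at $m$, or neither does and $|S_m\cap\tilde S_m|>2r$. In the second case the common rows of $W_m$ are injective on $Y_{m-1}+\tilde Y_{m-1}$, so $y_{m-1}=\tilde y_{m-1}$. □

### B. Recovering the Tail

Let $\theta$ be generic and satisfy (C2) and (C3). For $z\in X_r$, let $N_+(z)$ and $N_0(z)$ be the sets of deep neurons with positive and zero preactivation.

A *cell* is a pattern $(S,A)$ starting at layer 1 such that $S\supset\operatorname{supp}z$ and $A=N_+(z)$ for some $z\in X_r$ with $N_0(z)=\emptyset$. Here $A$ collects the sets of all deep layers. Cells are wide by (C2). The *star* of any $z\in X_r$ consists of the patterns $(S,A)$ with
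$$S\supset\operatorname{supp}z,\qquad|S|\le r,\qquad N_+(z)\subset A\subset N_+(z)\cup N_0(z).$$

These patterns are cells. Indeed, the forms $h_j$ with $j\in N_0(z)$ vanish at $z$. By Lemma 1(a), they number fewer than $|\operatorname{supp}z|$ and are independent on $\mathbb R^{\operatorname{supp}z}$. A small move of $z$ therefore gives them the signs prescribed by $A$.

An *extension* of a cell adds one element to $S$. A *$j$-flip* is a pair of cells in a common star that differ only in the deep neuron $j$. Points near $z$ have stars contained in that of $z$, so connectedness gives two facts.

- **(F1)** Any two cells with the same $S$, where $|S|\le r$, are joined by flips.
- **(F2)** Suppose a quantity attached to $j$-flips is unchanged, within each star, by extension and by flipping another neuron. Then it is constant over the stars of all points of $Z_j$.

*Proposition 1:* Let $\theta'$ be generic. Suppose that each cell $\pi$ has a pattern $\pi'$ with $U_\pi(\theta)=U_{\pi'}(\theta')$. Then the tails are weakly equivalent, and the permutations involved carry $\pi$ to $\pi'$ for every cell of rank at most $r$.

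*Proof:* By Lemma 2, the map $\pi\mapsto\pi'$ is well defined and injective. Define the linear isomorphism $\tau_\pi$ by $J'_{\pi'}\tau_\pi=J_\pi$.

*Step 1: Extensions map to extensions.* Let $\pi$ have rank $s<3r$ and extensions $\pi_i$. Let $\pi'$ start at layer $k$, and $\pi_i'$ at layer $k_i$. By Lemma 2, $k_i\ge k$, and $\pi_i'$ agrees with $\pi'$ after layer $k_i$.

Suppose $k_i>k$. The set of $\pi'$ at layer $k_i$ has more than $s$ elements and lies in the first set of $\pi_i'$. So it has exactly $s+1$ elements, and $\pi_i'$ is a truncation of $\pi'$. For $l\ne i$, all sets of $\pi_l'$ after layer $k_l$ have more than $s+1$ elements, so $k_l\ge k_i$. By symmetry $k_l=k_i$ and $\pi_l'=\pi_i'$, contradicting injectivity.

Thus the $n-s$ extensions of $\pi$ map bijectively to the $n-s$ extensions of $\pi'$, and $\tau_{\pi_i}$ extends $\tau_\pi$. Iterating up to rank $3r$ shows that $\pi'$ is wide.

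*Step 2: Flips map to flips.* Let $\pi_0,\pi_1$ be a $j$-flip with $j$ active in $\pi_1$. Its rank $s$ is at least two, and $J_1-J_0=u_jh_j$. By Lemma 3, the images start at the same layer, $\tau_0=\tau_1$ on $\ker h_j$, and the two primed forward passes agree there.

Consider the coordinates in the first set of $\pi_0'$ but not of $\pi_1'$, and the preactivations of the later neurons on which these patterns differ. All of them vanish on the $(s-1)$-dimensional space $\tau_0(\ker h_j)$. By Lemma 1(a), there is only one such form. If it were a coordinate, $\pi_0'$ and $\pi_1'$ would have a common extension, which by Step 1 would be the image of two different cells. So they differ in exactly one later neuron $j'$.

We have $\tau_1-\tau_0=\xi h_j$ for a vector $\xi$, which we call the *jump*. Also, $h'_{j'}\tau_1$ is a nonzero multiple of $h_j$. Expanding $J_1'\tau_1-J_0'\tau_0=u_jh_j$ gives
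$$u_j=\alpha u'_{j'}+J_0'\xi,\qquad\alpha\ne0.\tag{2}$$
By Step 1, extension leaves $j'$, $\xi$ and $\alpha$ unchanged. From now on, cells have rank at most $r$.

*Step 3: Labels.* By (F1) and Steps 1 and 2, all images start at one layer $k$, and the first set $S'$ of the image depends only on $S$. The map $S\mapsto S'$ preserves size and inclusion, and it separates the extensions of any set.

The three pairs in a triple therefore map to the three pairs in its image. Their intersections show that distinct singletons have distinct images. After a permutation we may assume $S'=S$. In particular, a jump in the star of $z$ is supported in $\operatorname{supp}z$.

For fixed $S$, a star is a cube whose edges are flips. An injective edge-preserving map of cubes sends squares to squares. So within a star, $j'$ depends only on $j$, and different $j$ give different $j'$. By (F2), $j'$ has a constant value $\psi(j)$ along $Z_j$. The sets $Z_j$ meet pairwise, so $\psi$ is injective. Counting neurons gives $k=1$ and shows that $\psi$ is a bijection of the deep neurons.

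*Step 4: Peeling from the output.* For $m=K,\dots,2$, we show that the neurons of $\theta'$ can be permuted and rescaled by nonzero factors so that:

1. $W_l'=W_l$ for $l>m$.
2. In every cell, $S_l'=S_l$ for $l>m$, and $S_m'=S_m\triangle E$ for one fixed set $E$.
3. Every flip of a neuron $j$ in layer $m$ or later has $j'=j$ and $\xi=0$.

These operations do not affect the conclusions of Lemmas 1–3. The case $m=K$ is trivial, with $E=\emptyset$. Assume the statement for $m+1$, and let $j$ lie in layer $m$.

*(i) The jump vanishes along $Z_j$.* In a star, take a square formed by $j$ and another neuron $l$. Mark its two $j$-flips by superscripts 0 and 1. Going around the square shows that $\xi^1h_j^1-\xi^0h_j^0$ is the difference between the changes of $\tau$ across the two $l$-flips.

If $l$ lies after layer $m$, those changes are zero and $h_j^0=h_j^1$. Otherwise $h_l$ does not depend on the state of $j$. Both changes then vanish on $\ker h_l$, where $h_j^0=h_j^1\ne0$ by Lemma 1(a). In either case $\xi^0=\xi^1$.

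By (F2), $\xi$ is constant along $Z_j$. It is supported in the support of every point of $Z_j$, so (C3) gives $\xi=0$. Hence $u_j=\alpha u'_{\psi(j)}$ along $Z_j$.

*(ii) The map $\psi$ preserves layer $m$.* It is already the identity on later layers. Suppose $\psi(j)$ lies before layer $m$. Pick $l$ with $\psi(l)$ in layer $m$, and flip $l$ at a point of $Z_j\cap Z_l$. This leaves $u_j$ unchanged, since $l$ does not lie after layer $m$. It changes the line spanned by $u'_{\psi(j)}$, by Lemma 2 in rank one. This contradicts (i). We permute layer $m$ so that $\psi(j)=j$.

*(iii) The outgoing columns agree.* Put $b=W_{m+1}e_j$ and $b'=W_{m+1}'e_j$. If $m=K-1$, then (i) says $b=\alpha b'$. Otherwise it says
$$BP_{S_{m+1}}b=\alpha BP_{S_{m+1}\triangle E}\,b',\tag{3}$$
where the columns of $B$ are the vectors $u_l=u_l'$ of layer $m+1$.

Flipping a neuron in layer $m$ or earlier changes neither $u_j$ nor $u_j'$. Flipping a later neuron $l$ changes both by multiples of $u_l$, which is independent of $u_j$. So $\alpha$ is constant along $Z_j$, by (F2).

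Now flip each $l$ of layer $m+1$ at a point of $Z_j\cap Z_l$. Equation (3) gives $\alpha b_l'=b_l$ for $l\notin E$ and $\alpha b_l'=-b_l$ for $l\in E$. Substituting these into (3) leaves $BP_Eb=0$, which for generic weights forces $E=\emptyset$. Thus $b=\alpha b'$. Rescaling every neuron of layer $m$ gives $W'_{m+1}=W_{m+1}$, and $u_j=u_j'$ in every cell.

*(iv) All remaining flips agree.* Take any flip, of a neuron $l$ with image $l'$. If $l$ lies in layer $m$, then (2) reads
$$u_l'=\alpha u'_{l'}+\sum_{i\in S}\xi_iu_i'.$$
Lemma 1(b) gives $l'=l$ and $\xi=0$. If $l'$ lies in layer $m$, then (2) gives $u_l-\alpha u_{l'}\in\operatorname{span}\{u_i:i\in S\}$, so again $l=l'$.

Hence $S_m\triangle S_m'$ is unchanged by flips and extensions, which connect all cells. This completes the induction.

*Step 5: The matrix $W_2$.* All jumps now vanish, so $\tau$ depends only on $S$. Since it is compatible with extension, $\tau e_i=\alpha_ie_i$ with $\alpha_i$ independent of the cell. Thus $u_i=\alpha_iu_i'$ whenever $i\in S$.

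The support is not constant on the connected set $Z_l$, so $Z_l$ has a point with fewer than $r$ nonzero entries. Each neuron $l$ of layer 2 can therefore be flipped in a cell with $i\in S$. The computation in (iii) now applies with $m=1$. It gives $E=\emptyset$ and, after rescaling, $W_2'=W_2$. □

### C. From Distributions to Subspaces

Let $w$ satisfy the hypotheses of Theorem 3. Every cell $\pi=(S,A)$ is the activation pattern of a region $R_\pi$ of $f$. To see this, perturb the point $z$ defining the cell so that its support is $S$. Solve $(W_1x)_S=z_S$, and add a large multiple of the input from (C1). The Jacobian of $f$ on $R_\pi$ has image $U_\pi$.

*Lemma 4:* Suppose $f_\#D\ll f'_\#D$, or $f'=f\circ T$ for a homeomorphism $T$. Then for each cell $\pi$ there is a region $R'$ of $f'$ whose Jacobian has image $U_\pi$ and for which $f'(R')$ meets $f(R_\pi)$.

*Proof:* In the first case, suppose there is no such region. Remove from $f(R_\pi)$ those Jacobian images of $f'$ that are proper subspaces of $U_\pi$, and call the remainder $O$. Then $f^{-1}(O)$ has positive measure. Regions of $f'$ whose Jacobian image lies in $U_\pi$ do not meet $f'^{-1}(O)$. The other regions meet it within a proper subspace. So $f'^{-1}(O)$ is null, a contradiction.

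In the second case, $T^{-1}(R_\pi)$ meets some region $R'$ in a nonempty open set $V$. The set $f'(V)=f(T(V))$ spans both Jacobian images. □

Let $N$ be the number of entries of a tail, and let $H=n(K-1)$. Let $\Pi(\theta')$ be the list of orthogonal projectors onto $U_\pi(\theta')$, as $\pi$ ranges over the cells of $\theta$.

*Lemma 5:* Near $\theta$, the equation $\Pi(\theta')=\Pi(\theta)$ holds only for positive rescalings of $\theta$. The entries of $\Pi(\theta)$ generate a field of transcendence degree $N-H$.

*Proof:* The map $\Pi$ is rational, and it has constant rank near the generic point $\theta$. Its fibre is locally a connected analytic manifold. No nonzero rational polynomial vanishes at $\theta$, so almost every point of this manifold is generic.

By Proposition 1, those points lie in finitely many rescaling orbits, each of dimension $H$. The fibre also contains the positive orbit of $\theta$. So it has dimension $H$ and coincides with that orbit near $\theta$. The rank of $\Pi$ is therefore $N-H$, and by the Jacobian criterion this is the transcendence degree. □

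*Proof of Theorem 3:* If $D'$ is implicit and $\mathtt{KL}(D\|D')<\infty$, then $D\ll D'$ and hence $f_\#D\ll f'_\#D$. Statement 2 of Theorem 2 gives the same relation. We show in three cases that the conclusion of Lemma 4 forces equivalent tails.

*Generic $w'$.* A region with active sets $S_1,\dots,S_{K-1}$ has Jacobian rank $\min\{d,c,|S_1|,\dots,|S_{K-1}|\}$. If this rank is $s\in[1,3r]$, the image is $U_{\pi'}$, where $\pi'$ starts at the last layer with $s$ active neurons. So Proposition 1 gives weak equivalence.

For the signs, let $\pi$ be a cell of rank at most $r$. Take $x\in R_\pi$ and $x'\in R'$ with $f(x)=f'(x')$. The activation pattern of $x'$ is $\pi'$, and $J'_{\pi'}$ is injective. So the activations of $x'$ at layer $k$ are $\Lambda_k$ times those of $x$. Every neuron is active in some such cell, so all the scalings are positive.

*Nearby $w'$.* For a list $a$ of active sets, let $V_a(w')$ be the image of the corresponding Jacobian. It is continuous at the generic point $w$. There are finitely many lists, so for $w'$ near $w$ the equality $V_a(w')=V_b(w)$ implies $V_a(w)=V_b(w)$. If $a$ or $b$ is a cell, Lemma 2 then gives $a=b$. Lemma 4 thus yields $\Pi(\theta')=\Pi(\theta)$, and Lemma 5 applies.

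Suppose instead that an implicit distribution has a density. Then $f'_\#D\ll f_\#D$. Every cell of $\theta$ is still the pattern of a region of $f'$. The proof of Lemma 4, with the networks exchanged, gives $V_\pi(w')=V_b(w)$ for some $b$, and we conclude in the same way.

*Any $w'$ with $\operatorname{rank}W_1'=n$.* We force genericity by a dimension count, a device familiar from rigidity theory [18]. The Jacobian images of $f'$ are the images of the matrices $W_K'P_{S_{K-1}}\cdots W_2'P_{S_1}$. Working down from layer $K-1$, rescale each hidden neuron positively so that its outgoing column, if nonzero, has an entry $\pm1$. This does not change $f'$.

By Lemma 4, the field generated by $\theta'$ contains the entries of $\Pi(\theta)$. By Lemma 5, no column is zero and the other $N-H$ entries are algebraically independent. Rescale once more, by $H$ positive numbers that are algebraically independent over this field. These numbers can be read off from the new entries, layer by layer, so the new tail is generic. The argument of the first case now applies.

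It remains to close the cycle in Theorem 2. If the tails are equivalent, choose an invertible $M$ with $\Lambda_1^{-1}W_1'=W_1M$. Then $f'=f\circ M$, which is statement 4. This implies statements 1–3, with $M_\#D$ as the implicit distribution. □

### D. Random Networks Below the Threshold

We first show that a few preactivations can be steered independently by sparse inputs. The proof uses the local linearity of random networks, which also underlies adversarial examples [19]. The count of sign changes follows [20].

On inputs with at most $r$ nonzero entries out of at most $n$, a network with $L$ layers of width $n$ has at most
$$(n+1)^{r(L+1)}\tag{4}$$
activation patterns. This follows by choosing a support and applying the Sauer–Shelah bound at each layer.

*Lemma 6:* Fix $L$ and $q$. Consider $L$ ReLU layers of width $n$ with independent $N(0,1/n)$ weights, input dimension in $[n^{2/3},n]$, and preactivations $h_j$. There is $r=r(L,q)\ge3$ such that w.h.p. there exist nonnegative vectors $z_0,v_j^\pm$ with the following property.

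Let $Q$ be any set of $q$ neurons and let $t\in[-1,1]^Q$. Let $\Gamma$ be the identity matrix with one diagonal entry replaced by a number in $[0,1]$. Then
$$z(t,\Gamma)=\Gamma\Big(z_0+\sum_{j\in Q}\big[\sigma(t_j)v_j^++\sigma(-t_j)v_j^-\big]\Big)$$
is nonzero and has at most $r$ nonzero entries. For $j\in Q$, the value $h_j(z(t,\Gamma))$ is strictly increasing in $t_j$, negative at $t_j=-1$, and positive at $t_j=1$.

*Proof:* The constants $C,b>0$ depend only on $L$ and $q$. We will choose small $\nu,\delta>0$ and an integer $p\ge\delta^{-2}$, in that order. Put
$$r=(q+1)p,\qquad\mu=\sqrt{(\log n)/n},\qquad z_0=p^{-1/2}\mathbf 1_{[p]}.$$
Write $\nabla h_j(z)$ for the linear form obtained by freezing the activation pattern at $z$.

*The base point.* Conditioning on one layer at a time gives the following w.h.p. All weight matrices have norm at most 3. At $z_0$, each layer has at least $n/3$ active neurons and an activation of norm at least $1/C$. Also $|h_j(z_0)|\le C\mu$ and $|\partial_ih_j(z_0)|\le C\mu$ for all $i,j$.

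Let $\beta_j$ be the gradient of $h_j$ at $z_0$ with respect to the first-layer preactivations. In the first layer it is a coordinate vector. In a later layer it is conditionally Gaussian, with covariance of norm at most $C/n$ and mean square $n^{-1}\sum_l|\beta_l|^2$, summed over the active neurons of the preceding layer. Induction and concentration give, w.h.p.,
$$b\le|\beta_j|\le C,\qquad|\langle\beta_j,\beta_l\rangle|\le C\mu\quad(j\ne l).$$

*The directions.* The $\beta_j$ do not depend on the columns $i>p$ of the first weight matrix. Condition on all other weights. The vectors $(\partial_ih_j(z_0))_j$, for $i>p$, are then independent Gaussians with covariance $\langle\beta_j,\beta_l\rangle/n$.

Let $I_j^\pm$ consist of the first $p$ indices $i>p$ with $\pm\partial_ih_j(z_0)/(|\beta_j|\mu)\in[1,2]$. Each index qualifies with probability $n^{-1/2-o(1)}$, so all these sets exist w.h.p. Put $v_j^\pm=\delta p^{-1/2}\mathbf 1_{I_j^\pm}$.

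For $l\ne j$, regress $\partial_ih_l(z_0)$ on $\partial_ih_j(z_0)$. The coefficient is $O(\mu)$, and the residuals are independent of the selection. So w.h.p.
$$\pm\nabla h_j(z_0)v_j^\pm\ge b\delta\sqrt p\,\mu,\qquad|\nabla h_l(z_0)v_j^\pm|\le C\delta\mu\quad(l\ne j).\tag{5}$$

*Uniform control.* Let $z$ range over the $r$-sparse points within $3q\delta$ of $z_0$. Let $v$ range over the coordinate vectors and the normalized indicators of $p$-element sets.

In each layer, the preactivation vectors at $z$ and $z_0$ differ by at most $C\delta$. So at most $C\delta^{2/3}n$ entries move by more than $\delta^{2/3}/\sqrt n$. W.h.p., at most $C\delta^{2/3}n$ entries at $z_0$ are that close to zero. Hence at most $\zeta n$ neurons change state, where $\zeta=C\delta^{2/3}$.

In each layer, the vector $(\nabla h_j(z_0)v)_j$ is conditionally Gaussian, with independent entries of variance at most $C/n$. Except with probability $e^{-\zeta n}$, its norm on every set of $\zeta n$ coordinates is at most $C\sqrt{\zeta\log(e/\zeta)}$. A union bound covers all $v$.

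Let $\Delta_k$ be the difference between the frozen derivatives along $v$ of the layer-$k$ activations at $z$ and at $z_0$. Then $\Delta_0=0$ and
$$|\Delta_k|\le3|\Delta_{k-1}|+C\sqrt{\zeta\log(e/\zeta)}.$$
So all $|\Delta_k|\le\nu$ once $\delta$ is small, independently of $p$.

By (4), $\Delta_{k-1}$ takes at most $n^{Cp}$ values, and this set of values is independent of the weights of layer $k$. A Gaussian union bound gives, w.h.p. and for all $j,z,v$,
$$|(\nabla h_j(z)-\nabla h_j(z_0))v|\le C\nu\sqrt p\,\mu.\tag{6}$$

*Conclusion.* The matrix $\Gamma$ changes one coordinate by at most $Cp^{-1/2}$. Integrating (5) and (6) from $z_0$ gives
$$|h_j(z(t,\Gamma))|\le C\mu+C\nu\delta\sqrt p\,\mu\qquad\text{when }t_j=0.$$
The slope in $t_j$ is at least $(b-C\nu)\delta\sqrt p\,\mu-C\mu$. Take $\nu$ small, then $\delta$ as above, then $p$ large. The slope then exceeds the displayed bound. □

*Proof of Theorems 1(a) and 2:* Gaussian weights are almost surely generic. We verify (C1)–(C3) for a suitable $r$ and set $c_0=3r+1$.

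For (C1), restrict the rows outside $S$ to the kernel of the rows in $S$. We need $n-|S|$ Gaussian vectors in dimension $d-|S|$ to lie in a half-space. When $n\le(2-\eta)d$, Wendel's formula gives failure probability $e^{-\Omega(n)}$. There are only polynomially many sets $S$.

For (C2), condition on the layers before a given one. By induction and (4), its inputs are nonzero and lie in polynomially many subspaces of dimension at most $r$. Fix one subspace and $n-3r$ rows. By Wendel's formula, some nonzero vector of the subspace makes all these rows nonpositive with probability at most $n^r2^{1+3r-n}$. A union bound proves (C2).

For (C3), apply Lemma 6 to the deep layers with $q=2$. Let $Z_j$ consist of all zeros of $h_j$ of the form $z(t,\Gamma)$ with $j\in Q$. The zero $t_j$ is unique and depends continuously on the other parameters, which form a connected set. So $Z_j$ is connected. Any coordinate can be set to zero through $\Gamma$. Finally, $Z_j$ meets $Z_l$ by the Poincaré–Miranda theorem.

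For $K=3$ we may instead take $r=3$, with $Z_j$ the whole zero set in $X_3$ of the $j$-th row of $W_2$. By convexity, each point of $Z_j$ is joined to a zero supported on one positive and one negative entry of that row. Two such zeros are joined whenever their supports overlap, so $Z_j$ is connected. W.h.p. every row has at least two entries of each sign, so each coordinate can be avoided. Any two rows have a common zero on a given triple of coordinates with probability $1/4$, independently over disjoint triples. So (C3) holds w.h.p., and $c_0(3)=10$. □

### E. Random Networks Above the Threshold

*Lemma 7:* Let $n\ge(2+\eta)d$ and let $c$ be fixed. W.h.p., every nonzero input has more than $c$ positive preactivations in each hidden layer.

*Proof:* Let $\Sigma_0$ be the unit sphere of $\mathbb R^d$, and let $\Sigma_k$ be the set of unit vectors in the range of layer $k$. It suffices to show that w.h.p.
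$$\omega(\Sigma_k)\le(1-\eta')\sqrt{n/2}\tag{7}$$
for a fixed $\eta'>0$. Indeed, apply (1) to the $\binom nc$ cones in which $n-c$ specified coordinates are nonpositive. Each has $\mathbb E\operatorname{dist}(\gamma,Q)^2=(n-c)/2$, so w.h.p. $W_{k+1}\Sigma_k$ misses all of them.

For $k=0$, (7) follows from $\omega(\Sigma_0)\le\sqrt d$. For $k\ge1$, the set $\Sigma_k$ lies in the orthant, so $\omega(\Sigma_k)\le\sqrt{n/2}$. We must improve this by a constant factor.

Let $G=\sqrt nW_k$, and let $\gamma$ be independent of the network. Put $I_0=\{i:\gamma_i\le0\}$ and $I_1=\{i:\gamma_i>1/4\}$. W.h.p., $|I_0|/2+|I_1|\ge0.65n$, $|\sigma(\gamma)|\le\sqrt n$, and $\|G\|\le3\sqrt n$.

Suppose some $x\in\Sigma_{k-1}$ has $a=\sigma(Gx)\ne0$ and
$$|a-t\sigma(\gamma)|\le\varepsilon|a|,\qquad t=|a|/|\sigma(\gamma)|.$$
Then $F=\{i\in I_1:a_i=0\}$ has at most $16\varepsilon^2n$ elements. Moreover, $Gx$ is within $3\varepsilon\sqrt n$ of the cone
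$$Q_F=\{y:\ y_{I_0}\le0,\ \ y_{I_1\setminus F}\in\mathbb R\,\gamma_{I_1\setminus F}\}.$$

For small $\varepsilon$, a fresh Gaussian vector has mean square distance at least $0.64n$ from $Q_F$. Apply (1) with $u=0.04\sqrt n$. Except with probability $e^{-0.0008n}$, all of $G\Sigma_{k-1}$ is at distance at least $0.05\sqrt n$ from $Q_F$. For small fixed $\varepsilon$, this survives a union bound over $F$ and rules out such an $x$.

So w.h.p. every $a\in\Sigma_k$ satisfies
$$\langle a,\gamma\rangle\le\langle a,\sigma(\gamma)\rangle\le(1-\varepsilon^2/2)|\sigma(\gamma)|.$$
By Markov's inequality, w.h.p. over the network, this fails with conditional probability $o(1)$. By Cauchy–Schwarz, the failure event contributes $o(\sqrt n)$ to $\omega(\Sigma_k)$. This proves (7). □

*Proof of Theorem 1(b):* Pad $W_K$ with independent rows, and apply Lemma 6 to the whole network with $Q$ the $c$ outputs. By the Poincaré–Miranda theorem, the image of $f$ contains a neighbourhood of zero. By homogeneity, $f$ is onto. The sign conditions are strict, so every nearby $f'$ is onto as well. Restricting to $\min\{d,n\}$ input coordinates, this argument also proves Remark 1.

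By Lemma 7 and genericity, every region of $f$ has Jacobian rank $c$. By compactness of the sphere, this remains true for nearby $f'$. Hence $f_\#D$ and $f'_\#D$ have densities $\varphi$ and $\varphi'$, both at most $Ce^{-|y|^2/C}$. Constants may now depend on the networks and on $D$.

We next bound $\varphi'$ from below. The images of the closed regions of $f'$ are finitely many full-dimensional polyhedral cones that cover $\mathbb R^c$. Let $s(y)$ be the smaller of 1 and the distance from $y$ to their facet hyperplanes. In each region $R$, fix a unit ball with centre $x_R$.

Let $y\in J\bar R$, where $J$ is the Jacobian on $R$, and put $t=s(y)/(1+|Jx_R|)$. Then $y-tJx_R\in J\bar R$. By Carathéodory's theorem, this point equals $Jx$ for some $x\in\bar R$ with $|x|\le C(1+|y|)$. The ball of radius $t$ around $x+tx_R$ lies in $\bar R$, and its centre maps to $y$. Integrating $\rho$ over the fibre inside this ball gives
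$$\varphi'(y)\ge C^{-1}s(y)^{d-c}e^{-C|y|^2}.$$
The same argument shows that $\varphi>0$ almost everywhere.

Let $D'$ have density $\rho(x)\,\varphi'(f(x))/\varphi(f(x))$. Then $f_\#D'=f'_\#D$, and
$$\mathtt{KL}(D\|D')=\int\varphi\log\frac{\varphi}{\varphi'}<\infty,$$
because $\log s(y)$ is integrable against a Gaussian. □

## VI. Conclusion

For Gaussian ReLU networks, the exact form of implicit data synthesis has a threshold at $n=2d$. Wider networks can absorb every small perturbation into the input density. Narrower networks cannot, because their outputs already determine every layer after the first.

These results concern exact equality of distributions. The obstruction comes from inputs that activate very few first-layer neurons, which are exponentially rare for Gaussian data. It therefore does not contradict the empirical benefits reported in [1], and it gives no efficient method for recovering weights. We have not optimized $c_0(K)$ or quantified the neighbourhood in Theorem 1. Approximate versions in the Wasserstein metric, networks with biases, and large nongeneric perturbations in the range $d<n<2d$ remain open.
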